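# Reinforcement Learning with Gaussian Process Dynamics: Optimal Regret Rates for Unbounded Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Bayesian regret of steering a system with Matérn-$\nu$ Gaussian process dynamics to a target when the action space is all of $\mathbb R^{d_a}$. Known guarantees for Gaussian process posterior sampling reinforcement learning (GP-PSRL) give no rate here, because the maximum information gain is linear in the number of steps $T$. We prove that the optimal regret is $\widetilde\Theta(T^{D/(2\nu+D)})$ for an explicit $D$, for every $\nu>0$ and in all dimensions. If there are at least as many actuators as controlled coordinates, or if $\nu\le1$, then $D$ is the state dimension, and GP-PSRL on a truncated action set is optimal. For smooth underactuated systems, $D$ is piecewise linear in $\nu$, and every rate-optimal algorithm spends almost all of its time where the Jacobian of the dynamics is nearly singular.

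## 1 Introduction

Posterior sampling explores by acting optimally in a model drawn from the current posterior. Flynn et al. (2026) recently analyzed it for Gaussian process (GP) dynamics on an unbounded state space. With a Matérn-$\nu$ prior on $d=d_s+d_a$ state and action variables, their regret bound is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$.

Their proof confines the states to a ball by assuming that the actions lie in one. We ask what learning costs when the actions are unbounded too. Three difficulties arise.

**Difficulty one: endless exploration.** Distant actions have almost independent effects. A controller that knows the dynamics can aim anywhere, while a learner can inspect only a bounded part of the action space.

**Difficulty two: second-order losses.** When the target is reachable, a small model error costs only its square. Bounds of the form $\sqrt{T\gamma_T}$ cannot capture this.

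**Difficulty three: underactuation.** With too few actuators, most states have no good action nearby. The learner must choose which parts of the dynamics to learn, and some parts serve many more states than others.

| Result | Action set | $d_a$ | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|---|---|
| Flynn et al. (2026), upper bound | bounded | 2 | 9/10 | 11/14 | 13/18 |
| Theorem 4.7, optimal | $\mathbb R^2$ | 2 | 2/3 | 2/5 | 2/7 |
| Flynn et al. (2026), upper bound | bounded | 1 | 7/8 | 3/4 | 11/16 |
| Theorem 4.7, optimal | $\mathbb R$ | 1 | 2/3 | 13/31 | 19/49 |

*Table 1: Exponents of $T$ for reaching a target in the plane. Each row competes with the best policy for its own action set. The earlier bound covers all bounded rewards. Corollary 4.8 compares the results on an identical problem.*

**Contributions.** For target-reaching rewards, we give a lower bound for all algorithms and an upper bound that matches it up to logarithms. The regret is below $\sqrt T$ whenever $2\nu>D$. For smooth, fully actuated systems on an action box of polylogarithmic width, we improve the exponent of unmodified GP-PSRL from $(\nu+d)/(2\nu+d)$ to the optimal $d_s/(2\nu+d_s)$. For smooth underactuated systems, we show that using nearly singular points is necessary, and we give an algorithm that finds them.

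**Outline.** Section 2 reviews related work and Section 3 describes the problem. Section 4 states the intermediate results and combines them. Appendix A discusses their scope, and Appendices B–E contain the proofs.

**Notation.** We write $|\cdot|$ for Euclidean norm or Lebesgue measure, and $\|\cdot\|$ for operator norm. Singular values are ordered $\lambda_1\le\lambda_2\le\cdots$. Constants $c,C>0$ may depend on everything except $T$, which is assumed large. Both $X\lesssim Y$ and $X=\widetilde O(Y)$ mean $X\le CY\log^CT$. A quantity is *negligible* if it is $O(T^{-b})$ for every $b$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. We set $L=\log^3T$.

## 2 Related Work

The distributional identity behind posterior sampling in MDPs was used by Osband et al. (2013). Chowdhury and Gopalan (2019) treated GP priors on compact domains. The closest work is Flynn et al. (2026), whose model we adopt. They suggest that low regret should force the expected information gain well below the maximum one, and Lemma 4.2 confirms this in our setting.

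Iwazaki (2025) and Takeno and Iwazaki (2026) exploit concentrated queries in GP bandits. Hu and Simchi-Levi (2026) find minimax rates for Sobolev transition densities. These works use compact domains and obtain exponents of at least $1/2$. Ha et al. (2019), Tran-The et al. (2020) and Wüthrich et al. (2021) study unknown or large search domains without states.

Several of our ingredients have precedents:

- Truncating an infinite action set is standard in infinite-armed and satisficing bandits (Berry et al., 1997; Russo and Van Roy, 2022).
- Fast rates for the cumulative squared error of root finding go back to Lai and Robbins (1979).
- We use elimination in shrinking state cells (Perchet and Rigollet, 2013), barycentric spanners (Awerbuch and Kleinberg, 2008) and cellwise information bounds (Janz et al., 2020).
- Our variance lower bound is a noisy form of local nondeterminism (Pitt, 1978).
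- Lemma 4.3 is a real-matrix version of the outage calculation of Zheng and Tse (2003) for multi-antenna channels.

## 3 Preliminaries

### 3.1 Regret Minimization in MDPs

States lie in $\mathbb R^{d_s}$ and actions in $\mathbb R^{d_a}$, with $d_s,d_a\ge1$. There are $N$ episodes of fixed length $H\ge2$, and $T=NH$ is known. In episode $n$ the agent follows a policy $\pi_n$. Writing $x_{n,h}=(s_{n,h},a_{n,h})$,
$$s_{n,1}=\xi_{n,1},\qquad s_{n,h+1}=f^\star(x_{n,h})+\xi_{n,h+1},$$
with independent noise $\xi_{n,h}\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. Let $V_\pi(s)$ be the expected total reward of $\pi$ from initial state $s$ under $f^\star$. The Bayesian regret is
$$\mathcal R_T=\mathbb E\sum_{n=1}^N\Big(\sup_\pi V_\pi(s_{n,1})-V_{\pi_n}(s_{n,1})\Big).$$
We call the pairs $x_{n,h}$ with $h<H$ *queries*, and also list them in order as $x_1,\dots,x_{T'}$. Note that $T'\ge T/2$.

### 3.2 Modeling Assumptions

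**Assumption 3.1.** The components of $f^\star$ are independent centered GPs on $\mathbb R^d$ with a common Matérn kernel of smoothness $\nu>0$.

**Assumption 3.2.** The reward $r$ is a known bounded measurable function of the first $m$ state coordinates, where $1\le m\le d_s$. Let $G(y)=\mathbb E\,r(y+\sigma Z)$ with $Z\sim\mathcal N(0,I_m)$. There is a target $y^\star$ such that
$$G(y^\star)-G(y)\ge c\min(1,|y-y^\star|^2)\quad\text{for all }y.$$

A Gaussian bump around $y^\star$ is an example. Both assumptions are in force throughout. We define
$$F=(f_1^\star,\dots,f_m^\star)-y^\star,\qquad k=d-m,\qquad p=m-d_a.$$
Thus $k\ge1$ and $d_s=k+p$. The system is *underactuated* if $p\ge1$. When $\nu>1$, we write $\nabla F$ for the $m\times d$ Jacobian and set $\theta=\min(\nu,2)-1$.

### 3.3 Information Gain and Posterior Sampling

The expected information gain is $\gamma_T=\frac12\mathbb E\log\det(I+\sigma^{-2}\mathbf K)$, where $\mathbf K$ is the kernel matrix of the queries.

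Let $f^{(n)}$ be a posterior sample drawn before episode $n$, and form $F^{(n)}$ from it as above. Let $\sigma_{n-1}(x)$ be the posterior standard deviation of each component. *GP-PSRL on $\mathcal A_T$* follows any optimal policy of the MDP with dynamics $f^{(n)}$ and action set $\mathcal A_T$.

## 4 Regret Analysis

We first control the dynamics near the queries and reduce regret to a squared tracking error. We then identify the exponent and bound the tracking error from both sides.

### 4.1 Tail Bound for the Visited Region

Put $w_\alpha(u)=u^\alpha\log(e+1/u)$. For a unit lattice cube $U$, define a norm on its 1-neighborhood as follows. If $\nu\le1$, then $\|f\|_U$ is the supremum norm plus the $w_\nu$-Hölder seminorm. If $\nu>1$, it is the $C^1$ norm plus the $w_\theta$-Hölder seminorm of the Jacobian.

Call $U$ *regular* if $\|f^\star\|_U\le\log T$. Let $\mathcal Z$ be the collection of unit cubes within distance $\log^2T$ of a query.

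**Lemma 4.1.** *For every algorithm, w.o.p. all cubes in $\mathcal Z$ are regular and all states have norm at most $2\log T$.*

The reason is that the posterior on a cube is still essentially the prior when the cube joins $\mathcal Z$. The proof is in Appendix B.2.

### 4.2 Regret as Tracking Error

Let $\mathcal L=\mathbb E\sum_{i\le T'}\min(1,|F(x_i)|^2)$.

**Lemma 4.2.** *For every algorithm, $c\mathcal L\le\mathcal R_T\le C\mathcal L$ and $\gamma_T\le C\mathcal R_T$.*

The proof is in Appendix B.3.

### 4.3 Nearly Singular Jacobians

If $\nu\le1$ or $p\le0$, let $D=d_s$. Otherwise let
$$t=\min\Big\{p(\nu-1),\ \min_{1\le j\le p}\frac{k+j(j-1)(\nu-1)}{k+2j}\Big\},\qquad D=k+p\nu-t.\tag{1}$$
For $\nu\ge2$ this gives $t=k/(k+2)$, so $\theta$ may always replace $\nu-1$ in the formula for $t$. Also $D=d_s+p(\nu-1)-t\ge d_s$.

Let $\ell$ be the largest power of two not exceeding $T^{-1/(2\nu+D)}$, and let $\epsilon=\ell^\nu$. Then $T\epsilon^2$, $\ell^{-D}$ and $T^{D/(2\nu+D)}$ agree up to constants.

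Here is the informal reason for (1). Learning $F$ to accuracy $\epsilon$ near its zeros in a cube of side $\ell$ costs about one unit of regret. If the singular values of $\nabla F$ there have product $\ell^t$, the cube supplies good actions for a volume $\epsilon^p\ell^{k-t}$ of states. Nearly singular cubes are therefore more useful. They are also rarer, as the next lemma quantifies, and (1) balances learning against search.

**Lemma 4.3.** *For $A\in\mathbb R^{m\times d}$ let $\Phi_\tau(A)=\prod_{i\le m}\max(\lambda_i(A),\tau)$. For $\tau\in[1/T,1]$, $\phi>0$ and $1\le j\le m$,*
$$|\{A:\|A\|\le L,\ \Phi_\tau(A)\le\phi\}|\lesssim\phi^{k+2j-1}\tau^{-j(j-1)}.$$

The proof is in Appendix B.4.

### 4.4 Bounding the Tracking Error

The lower bound uses the fact that the regret limits how much of the action space can be searched.

**Lemma 4.4.** *Every algorithm, even one that adapts within episodes, has $\mathcal L\gtrsim\ell^{-D}$.*

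For the upper bounds, let $a_z=(3z,0,\dots,0)$ for $z=1,2,\dots$.

**Lemma 4.5.** *GP-PSRL on $\mathcal A_T$ has $\mathcal L\lesssim\ell^{-d_s}$ in both of the following cases.*

*(a) $\nu\le1$ and $\mathcal A_T=\{a_z:z\le\lceil L\epsilon^{-m}\rceil\}$.*

*(b) $\nu>1$, $p\le0$ and $\mathcal A_T=[-\log^bT,\log^bT]^m\times\{0\}^{d_a-m}$, for any sufficiently large constant $b$.*

In the remaining case we first search for nearly singular regions, and then use posterior sampling inside them.

**Lemma 4.6.** *If $\nu>1$ and $p\ge1$, the algorithm of Appendix E.1 has $\mathcal L\lesssim\ell^{-D}$.*

These three lemmas are proved in Appendices C, D and E.

### 4.5 Main Result

Lemma 4.2 and Lemmas 4.4–4.6 together give our main result.

**Theorem 4.7.** *Under Assumptions 3.1 and 3.2, with action space $\mathbb R^{d_a}$,*
$$\inf_{\text{algorithms}}\mathcal R_T=\widetilde\Theta\big(T^{D/(2\nu+D)}\big).$$
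*If $\nu\le1$ or $d_a\ge m$, then $D=d_s$ and GP-PSRL on a truncated action set attains this rate. Otherwise $D$ is given by (1).*

By (1), underactuation leaves the exponent unchanged exactly when $\nu\le1+k/(p(d_s+1))$.

### 4.6 Specialization to Fully Actuated and Underactuated Systems

The first corollary lies within the bounded-action setting of Flynn et al. (2026), where their bound is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$.

**Corollary 4.8.** *Let $\nu>1$ and $d_a=m$, and restrict both the learner and the benchmark to the box in Lemma 4.5(b). Then GP-PSRL has regret $\widetilde\Theta(T^{d_s/(2\nu+d_s)})$, which is optimal up to logarithms.*

The second shows that nearly singular points cannot be avoided.

**Corollary 4.9.** *Let $\nu>1$ and $p\ge1$, and consider any algorithm with regret $\widetilde O(T^{D/(2\nu+D)})$. For every $t'<t$, the expected fraction of queries with $\det(\nabla F\nabla F^\top)^{1/2}>\ell^{t'}$ tends to zero.*

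The proofs are in Appendices D.3 and C.2, respectively.

## 5 Conclusion

Target-reaching with GP dynamics remains learnable without a bound on the actions, and we have found its optimal regret exponent for every Matérn prior. With enough actuators, the action dimension does not enter the exponent. With too few actuators and a smooth prior, optimal learning relies on rare, nearly singular parts of the dynamics.

## A Discussion

**Scope.** Assumption 3.2 excludes action costs. Together with unbounded actions, it lets the benchmark aim at the target at every step, so the difficulty is statistical and no long-range planning is needed. We do not determine the rate for general rewards or for a fixed bounded action set. We have not optimized logarithmic factors, the dependence on $H$ and $\sigma$, or computation.

**The planner matters.** By the proof of Lemma 4.2, a sampled MDP has arbitrarily good policies whose actions are all at distance greater than 1 from previous actions. A planner that returns such policies loses a constant in every episode, by (4) below. Posterior sampling with an arbitrary near-optimal planner can therefore have linear regret.

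## B Tools for Gaussian Processes

### B.1 Standard Facts

The Matérn spectral density is a multiple of $(\beta^2+|\omega|^2)^{-\nu-d/2}$ for some $\beta>0$. Its RKHS $\mathcal H$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Away from the origin the kernel is smooth, and it and its derivatives decay exponentially.

Given observations at points $x_i$, the posterior variance of a bounded linear functional $\Lambda$ of one component is
$$\sup\Big\{(\Lambda g)^2:\ \|g\|_{\mathcal H}^2+\sigma^{-2}\sum_ig(x_i)^2\le1\Big\}.\tag{2}$$

For $\nu\le1$, increments over a distance $u$ have variance at most $Cu^{2\nu}\log(e+1/u)$. For $\nu>1$, the same holds for the partial derivatives with $\theta$ in place of $\nu$. Dudley's modulus of continuity and the Borell–TIS inequality (Adler and Taylor, 2007) then give $\mathbb P(\|f^\star\|_U>y)\le Ce^{-cy^2}$.

In particular, any fixed family of polynomially many cubes is regular w.o.p. In the 1-neighborhood of a regular cube, whenever $|x-x'|\le u$ and $u\ge1/T$,
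$$\begin{gathered}|F(x)-F(x')|\le Lu^{\min(\nu,1)},\quad\text{and, if }\nu>1,\\ \|\nabla F(x)\|\le L,\qquad\|\nabla F(x)-\nabla F(x')\|\le Lu^\theta.\end{gathered}\tag{3}$$
For $\nu>1$, the first-order Taylor remainder is thus at most $Lu^{1+\theta}$.

Let $J(x)=F(x)$ if $\nu\le1$, and $J(x)=(F(x),\nabla F(x))$ otherwise.

**Lemma B.1.** *Let $x^1,\dots,x^V$ have mutual distances at least 1.*

*(a) The covariance of $(J(x^z))_{z\le V}$ lies between $cI$ and $CI$, so its density is at most $C^V$. This also holds under any posterior whose observations are at distance at least 1 from these points.*

*(b) Let $E_z$ be Borel subsets of a fixed ball, each of measure at least $v$. With probability at least $1-2e^{-cvV}$, at least $cvV$ of the events $J(x^z)\in E_z$ occur.*

*Both parts also apply to any subset of the components of $F$.*

*Proof.* (a) Exponential decay bounds the absolute row sums of the covariance, which gives the upper bound. For the lower bound, consider $\Lambda g=\sum_z(\alpha_zg(x^z)+\beta_z\cdot\nabla g(x^z))$, with $\beta_z=0$ if $\nu\le1$. Let $0\le\chi\le1$ be smooth, equal to 1 near the origin and supported in the ball of radius $1/3$. In (2), use a multiple of
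$$g(x)=\sum_z\chi(x-x^z)\big(\alpha_z+\beta_z\cdot(x-x^z)\big).$$
This function vanishes at the observations and has $\Lambda g=|(\alpha,\beta)|^2$. The supports are disjoint, so comparison with an integer-order Sobolev norm gives $\|g\|_{\mathcal H}^2\le C|(\alpha,\beta)|^2$.

(b) By (a), the vector has the law of $Y+\sqrt c\,Z$, where $Z$ is standard normal and independent of $Y$. With probability at least $1-e^{-V}$ we have $|Y|^2\le CV$, so half of the blocks of $Y$ are bounded by a constant. Given $Y$, the events for these blocks are independent and have probability at least $cv$. Apply Chernoff's bound. ∎

### B.2 Proof of Lemma 4.1

Let $\mathcal G_i$ be the history up to and including the choice of $x_i$. Given $\mathcal G_i$, the law of $f^\star$ is the GP posterior from the first $i-1$ observations. Say that $U$ *enters at step $i$* if $x_i$ is the first query within distance $\log^2T$ of $U$. This event is $\mathcal G_i$-measurable, and $\widetilde O(1)$ cubes enter at each step.

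Suppose that $U$ enters at step $i$ and that all earlier observations have norm at most $2\log T$. The posterior mean is a combination of kernel translates with polynomially bounded coefficients, each centered more than $\log^2T$ away from $U$. Its norm $\|\cdot\|_U$ is therefore at most 1.

The centered posterior has covariance dominated by the prior's. By Anderson's (1955) inequality, its norm is stochastically smaller than under the prior. Hence $U$ is irregular with negligible conditional probability.

W.o.p. every noise vector has norm at most $\log T$. On this event, the observations satisfy the assumed bound until an irregular cube first enters. A union bound over the steps finishes the proof. ∎

### B.3 Proof of Lemma 4.2

Every policy has $V_\pi(s)=r(s)+\sum_{h<H}\mathbb E_\pi G(y^\star+F(s_h,a_h))$. By Lemma B.1(b) and Fubini's theorem, almost surely $\inf_z|F(s,a_z)|=0$ for almost every $s$. Hence $\sup_\pi V_\pi(s)=r(s)+(H-1)G(y^\star)$ almost everywhere, and
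$$\mathcal R_T=\mathbb E\sum_i\big(G(y^\star)-G(y^\star+F(x_i))\big).$$
The function $G$ and its Hessian are bounded, and $\nabla G(y^\star)=0$. With Assumption 3.2, this proves the first claim.

Let $\varsigma_i^2=\operatorname{Var}(f_1^\star(x_i)\mid\mathcal G_i)$, and let $n_i(u)$ count the earlier queries within distance $u\le1$ of $x_i$. The function $\chi((\cdot-x_i)/u)$ has squared RKHS norm at most $Cu^{-2\nu}$. A Gaussian variable exceeds its standard deviation in absolute value with probability at least $0.3$. Thus (2) gives
$$\mathbb E\big[\min(1,|F(x_i)|^2)\mid\mathcal G_i\big]\ge c\varsigma_i^2\ge\frac{c}{u^{-2\nu}+n_i(u)}.\tag{4}$$
Since $\gamma_T=\frac12\mathbb E\sum_i\log(1+\varsigma_i^2/\sigma^2)$, the second claim follows. ∎

### B.4 Proof of Lemma 4.3

Under Lebesgue measure on real $m\times(m+k)$ matrices, the ordered singular values have density proportional to
$$\prod_i\lambda_i^k\prod_{i<i'}(\lambda_{i'}^2-\lambda_i^2)\le\prod_i\lambda_i^{k+2i-2}\tag{5}$$
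(Edelman and Rao, 2005). By Markov's inequality, the required volume is at most
$$C\phi^{k+2j-1}\prod_{i=1}^m\int_0^L\lambda^{k+2i-2}\max(\lambda,\tau)^{-(k+2j-1)}\,d\lambda.$$
The $i$th integral is $O(\tau^{2(i-j)})$ if $i<j$, and $\widetilde O(1)$ otherwise. ∎

We will also use the following consequence of Weyl's inequality:
$$\|A-A'\|\lesssim\tau\quad\Longrightarrow\quad\Phi_\tau(A')\lesssim\Phi_\tau(A).\tag{6}$$

## C Lower Bound for the Tracking Error

### C.1 Proof of Lemma 4.4

**Step 1: the searched region.** We claim that
$$\mathbb E\,\#\mathcal Z\lesssim\mathcal L.\tag{7}$$
Let $n_U$ be the total number of queries in the unit cube $U$. Call $U$ dominant if $n_U\ge1$ and no neighboring cube has more than $2n_U$ queries. A dominant cube contributes at least a constant to $\sum_i1/(1+n_i(1))$. By (4), the expected number of dominant cubes is at most $C\mathcal L$.

From any queried cube, repeatedly moving to a neighbor with more than twice the count reaches a dominant cube within $\log_2T$ moves. This proves (7).

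Now condition on the history at the step when each cube enters. By Lemma B.1(a) and Fubini's theorem, every Borel set $E$ satisfies
$$\mathbb E\,\big|\{x\in\textstyle\bigcup\mathcal Z:J(x)\in E\}\big|\le C|E|\,\mathbb E\,\#\mathcal Z\lesssim|E|\,\mathcal L.\tag{8}$$

**Step 2: successful queries.** Fix $u\in[1/T,\sqrt\ell\,]$. All bounds below are uniform in $u$. Call $x_i$ *successful* if $n_i(u)>u^{-2\nu}$ and $|F(x_i)|\le u^\nu$. By (4),
$$\mathcal L\ge cu^{2\nu}\,\mathbb E\,\#\{\text{unsuccessful queries}\}.\tag{9}$$

Let $\Omega_0$ be the set of points with more than $u^{-2\nu}$ of the $T'$ queries within distance $u$. A $3u$-separated subset of $\Omega_0$ has at most $Tu^{2\nu}$ points. Hence the $u$-neighborhood of $\Omega_0$ meets at most $CTu^{2\nu}$ grid cubes of side $u$. Let $\Omega$ be their union, and let
$$Y=\{s:\text{for some }a,\ (s,a)\in\Omega_0\text{ and }|F(s,a)|\le u^\nu\}.$$

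If $x_i$ is successful, its state lies in the subset of $Y$ defined using only earlier queries. Given $f^\star$ and those queries, the state has density at most $C$. Therefore
$$\mathbb P(x_i\text{ is successful})\le\mathbb E\min(1,C|Y|).\tag{10}$$

We always have $|Y|\le CTu^{2\nu+d_s}$. With $u=cT^{-1/(2\nu+d_s)}$, (9) and (10) prove the lemma when $D=d_s$.

**Step 3: cubes that are far from singular.** From now on $\nu>1$ and $p\ge1$. Let $\tau=u^\theta$ and $X=\{x\in\Omega:|F(x)|\le2Lu^\nu\}$, and work on the event of Lemma 4.1. By (3), the fiber of $X$ above each $s\in Y$ contains a ball of radius $u^\nu$. Thus
$$|Y|\le Cu^{-\nu d_a}|X|.\tag{11}$$

We claim that for every $\phi\ge u^t$,
$$|\{x\in X:\Phi_\tau(\nabla F(x))>\phi\}|\lesssim Tu^{2\nu}\cdot u^{k+\nu m}/\phi.\tag{12}$$
Take a grid cube of $\Omega$ containing such a point $x$, and put $A=\nabla F(x)$. It suffices to show that $X$ has volume $\widetilde O(u^{k+\nu m}/\phi)$ in this cube.

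If $\nu\le2$, then $u\tau=u^\nu$, and every $x'\in X$ in the cube satisfies $|A(x'-x)|\lesssim u\tau$. These points lie in a box with $k$ sides $O(u)$ and $m$ sides $\widetilde O(u\tau/\max(\lambda_i(A),\tau))$. Its volume is as required.

If $\nu>2$, then $\tau=u$ and $t<1$. Since $\Phi_\tau(A)>u^t$ and $\|A\|\le L$, we have $\lambda_1(A)\ge u^t/L^{m-1}$. Consequently $\prod_i\lambda_i(A)>\phi$, and $\|\nabla F-A\|\le\lambda_1(A)/2$ throughout the cube.

On each slice parallel to $(\ker A)^\perp$, the map $F$ is then injective, with Jacobian determinant at least $2^{-m}\phi$ in absolute value. By change of variables, $X$ has volume $\widetilde O(u^{\nu m}/\phi)$ in each slice. Integrating over the other $k$ directions proves (12).

**Step 4: nearly singular points.** Suppose $D>d_s$. Then $(k+2j)t=k+j(j-1)\theta$ for some $j\le p$. By Lemma 4.3, the matrices with $\|A\|\le L$ and $\Phi_\tau(A)\le u^t$ have volume $\widetilde O(u^{k-t})$. By (8), the part of $X$ with such Jacobians has expected volume $\widetilde O(\mathcal Lu^{\nu m+k-t})$.

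Combining this with (10), (11) and (12) at $\phi=u^t$ gives
$$\mathbb P(x_i\text{ is successful})\le C\log^CT\cdot(\mathcal L+Tu^{2\nu})u^D+o(1).$$
Take $u=\ell/\log^bT$ with $b$ large. Either $\mathcal L>Tu^{2\nu}$, or the right side is at most $1/2$, in which case (9) gives $\mathcal L\ge cTu^{2\nu}$. In both cases $\mathcal L\gtrsim\ell^{-D}$. ∎

### C.2 Proof of Corollary 4.9

Take $u=\ell\log^bT$, with $b$ large enough that $\mathcal L=o(Tu^{2\nu})$. By (9), the expected number of unsuccessful queries is $o(T)$.

Define $Y'$ like $Y$, with the extra condition that $\det(\nabla F\nabla F^\top)^{1/2}>\ell^{t'}$ at $(s,a)$. By (3) and (6), $\Phi_\tau(\nabla F)\gtrsim\ell^{t'}$ within distance $u^\nu$ of such a point. The argument for (11), together with (12), shows that w.o.p.
$$|Y'|\lesssim Tu^{2\nu+k+\nu p}\ell^{-t'}\lesssim\ell^{t-t'}.$$
As in (10), this bounds the probability that a query is successful and meets the extra condition. ∎

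## D Upper Bounds for Posterior Sampling

Let $S=[-R,R]^{d_s}$ with $R=\lceil2\log T\rceil+1$. All algorithms below use a deterministic action set $\mathcal A_T$ of polynomial radius. W.o.p. all states lie in $S$, and all cubes meeting $S\times\mathcal A_T$ are regular for $f^\star$ and for every $f^{(n)}$, since each has the prior law.

We will use the following observation repeatedly. Suppose a property holds w.o.p. for each fixed $s$, uniformly over a box of polylogarithmic size. By Fubini's theorem and Markov's inequality, w.o.p. the exceptional states have negligible volume. If the exceptional set is determined before a state is drawn, then w.o.p. that state avoids it.

### D.1 Bounding the Estimation Error

**Lemma D.1.** *(a) W.o.p., $|F(x)-F^{(n)}(x)|\le L\sigma_{n-1}(x)+1/T$ for all $n$ and all $x\in S\times\mathcal A_T$.*

*(b) For any cube of side $u\in[1/T,1]$, the queries in that cube with $\sigma_{n-1}(x_{n,h})>Lu^\nu$ satisfy $\sum\sigma_{n-1}^2(x_{n,h})\lesssim1$.*

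*Proof.* (a) For fixed $x$, the difference is conditionally $\mathcal N(0,2\sigma_{n-1}^2(x)I)$. Take a union bound over a net of mesh $T^{-C}$. The bound extends off the net by regularity, and because $\sigma_{n-1}$ is 1-Lipschitz in the prior $L^2$ distance.

(b) Each $g$ with $\|g\|_{\mathcal H}\le1$ is within $Cu^\nu$, on the cube, of a polynomial of degree at most $\lfloor\nu\rfloor$. To see this, split its Fourier transform at frequency $1/u$ and apply Cauchy–Schwarz. The high-frequency part is $O(u^\nu)$. The low-frequency part has derivatives of order $\lfloor\nu\rfloor+1$ bounded by $Cu^{\nu-\lfloor\nu\rfloor-1}$, so Taylor's theorem applies. Write the polynomial as $\alpha^\top\varphi(x)$, where $\varphi$ lists the monomials rescaled to the cube. Since $g$ is bounded, $|\alpha|\le C$.

Fix $\eta\in[Lu^\nu,C]$. Let $x^1,\dots,x^q$ be queries in the cube, from distinct episodes and in chronological order, with standard deviations above $\eta$. Suppose that $q\le u^{-2\nu}$. For each $i$, (2) and the approximation provide an $\alpha$ with
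$$\alpha^\top\varphi(x^i)\ge\eta/2,\qquad|\alpha|^2+\sum_{i'<i}(\alpha^\top\varphi(x^{i'}))^2\le C.$$
Each point therefore multiplies $\det(I+\sum\varphi\varphi^\top)$ by at least $1+c\eta^2$. The determinant is at most $(1+Cq)^C$, so $q\le C\eta^{-2}\log T$.

This bound is smaller than $\lfloor u^{-2\nu}\rfloor$, so no longer sequence exists either. Multiply by $H\eta^2$ and sum over dyadic values of $\eta$. ∎

### D.2 Existence of Good Actions

Let $\nu>1$ and $p\ge0$, and split $F=(F',F'')\in\mathbb R^{d_a}\times\mathbb R^p$. Let $\ell_0$ be the largest power of two not exceeding $L^{-3/\theta}$. Where $\partial_aF'$ is invertible, define
$$W=-(\partial_aF')^{-1}\partial_sF',\qquad M=\partial_sF''+\partial_aF''\,W\in\mathbb R^{p\times(p+k)}.$$
Then $\nabla F\cdot(w,Ww)=(0,Mw)$ for all $w\in\mathbb R^{d_s}$.

**Lemma D.2.** *Let $0<\kappa_1\le\dots\le\kappa_p\le1$. Let $V$ be polynomially bounded, with $V\epsilon^p\prod_i\kappa_i^{k+2i-1}\ge L\ell_0^{-d_a}$. For each $s$, w.o.p. there are $z\le V$ and $x^\circ=(s,a^\circ)$ such that:*

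1. *$|a^\circ-a_z|\le\ell_0/2$, $F'(x^\circ)=0$ and $|F''(x^\circ)|\le\epsilon$;*
2. *$\|\nabla F'-(0\ \ I)\|\le1/2$ within distance $3\sqrt d\,\ell_0$ of $(s,a_z)$;*
3. *$\lambda_i(M(x^\circ))\le\kappa_i$ for all $i\le p$.*

*Proof.* By Lemma B.1(b), w.o.p. at least $cV\ell_0^{d_a}$ indices satisfy $|F'(s,a_z)|\le\ell_0/4$ and $\|\nabla F'(s,a_z)-(0\ \ I)\|\le1/4$. By (3), they also satisfy property 2.

For any index with $|F'(s,a_z)|\le\ell_0/4$ and property 2, the map $a\mapsto a-F'(s,a)$ is a contraction of the ball of radius $\ell_0/2$ about $a_z$. It gives a root of $F'$, at which $\|W\|\le1$. This settles the case $p=0$.

For $p\ge1$, condition on $F'$, which determines these roots and is independent of $F''$. At each root, consider the event that $|F''|\le\epsilon$, $\|\partial_aF''\|\le1$ and property 3 holds. The substitution $\partial_sF''\mapsto M$ preserves volume. Integrating the density in (5), with $p$ in place of $m$, over $\lambda_i\in4^{i-p}\kappa_i[1/2,1]$ shows that this event describes a bounded set of measure at least $c\epsilon^p\prod_i\kappa_i^{k+2i-1}$. A second application of Lemma B.1(b) finishes the proof. ∎

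### D.3 Proofs of Lemma 4.5 and Corollary 4.8

In case (b) we may assume $d_a=m$, because the kernel restricted to a coordinate subspace is again Matérn-$\nu$.

For each $s\in S$, w.o.p. some $a\in\mathcal A_T$ has $|F^{(n)}(s,a)|\le\epsilon$. This follows from Lemma B.1(b) in case (a), and from Lemma D.2 in case (b). Hence w.o.p. only a negligible volume of states in $S$ lack such an action.

From any other state in $S$, playing such actions at steps $h,\dots,H-1$ of the sampled MDP earns at least $r(s)+(H-h)G(y^\star)-C\epsilon^2$. Starting with an action $a$ earns at most
$$r(s)+G(y^\star+F^{(n)}(s,a))+(H-h-1)G(y^\star).$$
An optimal policy is greedy at almost every state. By Assumption 3.2, w.o.p. every query therefore has $|F^{(n)}(x_{n,h})|\le C\epsilon$. Lemma D.1(a) then gives
$$|F(x_{n,h})|\lesssim\epsilon+\sigma_{n-1}(x_{n,h}).\tag{13}$$

Queries with $\sigma_{n-1}\le L\epsilon$ contribute $\widetilde O(T\epsilon^2)$ to the loss. Assign every other query to the power of two $u\in[\ell,1]$ for which $Lu^\nu<\sigma_{n-1}\le L(2u)^\nu$. By Lemma D.1(b), the queries assigned to $u$ contribute $\widetilde O(1)$ per occupied grid cube of side $u$.

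By (3) and (13), $|F|\lesssim u^{\min(\nu,1)}$ at the center of each occupied cube. For a fixed cube, this has probability $\widetilde O(u^{m\min(\nu,1)})$. Up to logarithms, the expected number of such cubes meeting $S\times\mathcal A_T$ is at most
$$\text{(a)}\quad\ell^{-\nu m}u^{\nu m-d_s}\le\ell^{-d_s},\qquad\qquad\text{(b)}\quad u^{-d_s-m}u^m\le\ell^{-d_s},$$
where (a) uses $\nu m\le d_s$. Summing over the $O(\log T)$ scales proves Lemma 4.5.

When $d_a=m$, Lemma D.2 supplies exact roots of $F$ inside the box. The restricted and unrestricted benchmarks therefore differ by a negligible amount in expectation. Corollary 4.8 follows from Lemmas 4.2, 4.4 and 4.5. ∎

## E Upper Bound for Underactuated Systems

### E.1 The Algorithm

**Parameters.** Let $j=\lceil t/\theta\rceil\le p$. Set $\kappa_i=\ell^\theta$ for $i<j$, $\kappa_j=\ell^{t-(j-1)\theta}$, and $\kappa_i=1$ for $j<i\le p$. For $u\in[\ell,1]$, define
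$$\phi_u=\prod_{i\le p}\max(\kappa_i,u^\theta),\qquad\mu_u=\prod_{i\le p}\max(\kappa_i,u^\theta)^{k+2i-1}=\phi_u^{k+2j-1}u^{-j(j-1)\theta}.$$
Then $\phi_\ell=\ell^t$, and (1) gives $\mu_\ell\ge\ell^{k-t}$. With $P$ a sufficiently large power of $\log T$, let
$$V=\Big\lceil\frac{L}{\ell_0^{d_a}\epsilon^p\mu_\ell}\Big\rceil,\qquad\eta_u=L^2u^{1+\theta},\qquad v_u=\frac{u^{d_s+p\theta}}{L\phi_u},$$
$$q_u=\lceil PVu^{p(1+\theta)}\mu_u\rceil,\qquad N_u=\lceil Lq_uu^{d_s-2-2\theta}/v_u\rceil.$$

Since $u^{1+\theta}\ge\epsilon$ and $\mu_u\ge\mu_\ell$, we have $q_u\ge L$. Moreover,
$$q_u/v_u\lesssim Vu^{-k}\mu_u\phi_u\lesssim\ell^{-D}\qquad(\ell\le u\le1).\tag{14}$$
Indeed, the logarithm of the middle expression is convex in $\log u$, and at both endpoints the expression is $\widetilde O(\epsilon^{-p}\ell^{t-k})$.

**Jobs.** Let $A_z$ be the closed ball of radius $\ell_0$ about $a_z$, and let $\mathcal A_T=\bigcup_{z\le V}A_z$. A *body* is a compact convex subset of $\mathbb R^d$, and its *shadow* is its projection onto the state space.

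There is one job for each dyadic cube $Q\subseteq S$ of side $u\in[\ell,\ell_0]$. Let $Q^+$ be the concentric closed cube of side $3u$.

- Jobs of side $\ell_0$ start immediately, with input bodies $Q^+\times A_z$ for $z\le V$.
- Every other job starts when its parent finishes. Its inputs are the parent's outputs intersected with $Q^+\times\mathbb R^{d_a}$.
- A job *retains* the inputs with nonempty interior, diameter at most $7\sqrt d\,u$, and shadow volume at least $v_u$.
- A job finishes at the end of the episode in which $N_u$ queries since its start have had states in $Q^+$.

For each retained body $B$, let $b_0,\dots,b_d$ be the vertices of an inscribed simplex of maximum volume. Define $B_i=(1-c_0)b_i+c_0B$, with $c_0=1/(4d+4)$.

**Actions.** In state $s$, use the first rule that applies.

1. If $s$ lies in the shadow of a body retained by a running job, choose uniformly such a job, then such a body $B$, then $i\in\{0,\dots,d\}$. If possible, play an action with $(s,a)\in B_i$ and record the transition for $(B,i)$. Otherwise play one with $(s,a)\in B$.
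2. If the job of side $\ell$ whose cube contains $s$ has finished, and $s$ lies in the shadow of one of its outputs, minimize $|F^{(n)}(s,a)|$ over those outputs.
3. Play $a_1$.

These rules change only between episodes.

**Outputs.** When a job finishes, it drops any body with fewer than $\lceil u^{-2-2\theta}\rceil$ records for some $i$. For each other body and each $i$, it averages the first $\lceil u^{-2-2\theta}\rceil$ records. This gives a mean query $\bar x_i\in B_i$ and a mean $\bar y_i$ of the first $m$ next-state coordinates.

Let $\widehat F$ be the affine map with $\widehat F(\bar x_i)=\bar y_i-y^\star$ for all $i$. The job outputs $\{x\in B:|\widehat F(x)|\le2\eta_u\}$.

### E.2 Proof of Lemma 4.6

**Step 1: the estimates are accurate.** By maximality of the simplex, its barycentric coordinates are bounded by 1 in absolute value on $B$. Hence every affine $g$ satisfies
$$\sup_B|g|\le(d+1)\max_i|g(b_i)|\le(d+1)\max_i|g(\bar x_i)|+\tfrac12\sup_B|g|.$$
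So $\widehat F$ is well defined, and interpolation amplifies errors by at most $2(d+1)$.

On $B$, the function $F$ is within $CLu^{1+\theta}$ of an affine map. Each decision to record precedes the noise, so w.o.p. all noise averages are at most $Lu^{1+\theta}$. Thus $|\widehat F-F|\le\eta_u$ on $B$, and every output satisfies
$$B\cap\{|F|\le\eta_u\}\ \subseteq\ \text{output}\ \subseteq\ \{|F|\le3\eta_u\}.\tag{15}$$

**Step 2: few shadows overlap.** We claim that w.o.p., outside a set of negligible volume determined by $F$, no state lies in more than $q_u$ retained shadows of any one job of side $u$. Each job has at most one body for each $z$. For $u=\ell_0$, it therefore suffices to choose $P$ so that $q_u\ge V$.

Let $u<\ell_0$ and $\tau=u^\theta$. Take a retained body $B$ and a point $x=(s,a)\in B$, and put $A=\nabla F(x)$. By (3) and (15), $|A(x'-x)|\lesssim u\tau$ for all $x'\in B$. So $B$ lies in a box with $k$ sides $O(u)$ and $m$ sides $\widetilde O(u\tau/\max(\lambda_i(A),\tau))$.

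This box can be covered by $\widetilde O(\tau^{-k}/\Phi_\tau(A))$ balls of radius $u\tau$. The shadow thus has volume $\widetilde O(u^{d_s}\tau^p/\Phi_\tau(A))$. As this volume is at least $v_u$, we obtain $\Phi_\tau(A)\lesssim\phi_u$.

Fix a $u$-net of each $A_z$ with $O(u^{-d_a})$ points, and let $a'$ be a net point within $u$ of $a$. By (3) and (6), the pair $(y,A')=J(s,a')$ lies in a deterministic set given by
$$\|A'\|\le L,\qquad\Phi_\tau(A')\lesssim\phi_u,\qquad\operatorname{dist}\big(y,\{A'(0,b):|b|\le u\}\big)\lesssim u\tau.$$
By Lemma 4.3, this set has measure $\widetilde O(\mu_uu^{d_a}(u\tau)^p)$.

Now fix $s$. By Lemma B.1(a) and a union bound over the nets, the probability that $q_u$ different indices $z$ have a net point with $J(s,a')$ in this set is at most
$$\binom V{q_u}\zeta^{q_u}\le(eV\zeta/q_u)^{q_u},\qquad\text{where }\zeta\lesssim u^{p(1+\theta)}\mu_u.$$
The bound on $\zeta$ does not involve $P$. For large $P$ the probability is at most $2^{-L}$, and the claim follows.

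**Step 3: there are enough records.** Condition on an $f^\star$ for which regularity and the volume bound of Step 2 hold. Stop the process if a state leaves $S$ or (15) fails.

Until then, each state is conditionally Gaussian with mean of norm at most $\log T$. Its density therefore varies by a factor of at most 2 on $Q^+$. The shadow of $B_i$ has volume at least $c_0^{d_s}v_u$, and only $O(\log T)$ jobs compete for any state.

By Step 2, each visit to $Q^+$ during the job produces a record for $(B,i)$ with conditional probability at least $cv_u/(u^{d_s}q_u\log T)$. Multiplying by $N_u$ gives at least $cu^{-2-2\theta}\log^2T$. By Chernoff's bound and a union bound, w.o.p. no body is dropped for lack of records.

**Step 4: good actions survive.** Let $s\in S$ satisfy the conclusion of Lemma D.2, and evaluate $W$ and $M$ at $x^\circ$. Define
$$E_u=\big\{x^\circ+(w,Ww+b):\ |w|\le u/4,\ |Mw|\le u^{1+\theta},\ |b|\le u^{1+\theta}\big\}.$$
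These sets increase with $u$ and have nonempty interior. If $Q\ni s$ has side $u$, then $E_u\subseteq Q^+\times A_z$.

By (3), $|F|\le\epsilon+(1+2L)u^{1+\theta}\le\eta_u$ on $E_u$. By property 3, the shadow of $E_u$ has volume at least
$$cu^k\prod_{i\le p}\min(u,u^{1+\theta}/\kappa_i)=cu^{d_s+p\theta}/\phi_u\ge v_u.$$

We show by induction down the cubes containing $s$ that the body with index $z$ is retained and contains $E_u$. This is clear for $u=\ell_0$. For smaller $u$, Step 3 and (15) show that the input contains $E_u$, so only its diameter needs checking.

Let $x_1=(s_1,a'_1)$ and $x_2=(s_2,a'_2)$ be two of its points. Property 2 and (15) give $|a'_1-a'_2|\le6\eta_{2u}+|x_1-x_2|/2$. Our choice of $\ell_0$ ensures $12\eta_{2u}\le u$, so
$$|x_1-x_2|\le2|s_1-s_2|+12\eta_{2u}\le7\sqrt d\,u.$$
This completes the induction. By (15), $x^\circ$ also belongs to an output of each finished job in this chain.

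Consequently, w.o.p. rule 3 is never used. Also, w.o.p. all but a negligible volume of states in finished cubes of side $\ell$ have an available action with $|F|\le\epsilon$.

The outputs are functions of the history, and $f^{(n)}$ has the same joint law with that history as $f^\star$. The last statement therefore holds for $F^{(n)}$ as well. Hence w.o.p. every query made by rule 2 has $|F^{(n)}|\le\epsilon$ and satisfies (13).

**Step 5: summing the losses.** A job of side $u$ makes at most $N_u+H$ queries by rule 1. Each has loss $\widetilde O(\eta_u^2)$, by (15) if $u<\ell_0$, and because $\eta_{\ell_0}\gtrsim1$ otherwise. There are $\widetilde O(u^{-d_s})$ such jobs. By (14), their total loss is $\widetilde O(q_u/v_u)=\widetilde O(\ell^{-D})$, and there are $O(\log T)$ scales.

By Step 2 and the lower bound on shadow volumes, a job of side $\ell$ retains $O(q_\ell\ell^{d_s}/v_\ell)$ bodies, each of diameter $O(\ell)$. By (14), all queries made by rule 2 thus lie in $\widetilde O(\ell^{-D})$ grid cubes of side $\ell$. By (13) and Lemma D.1(b), their total loss is $\widetilde O(T\epsilon^2+\ell^{-D})$.

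The failure events contribute at most $T$ times a negligible probability. Hence $\mathcal L\lesssim\ell^{-D}$. ∎
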